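# Robust Information Acquisition with Many Payoff-Relevant States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with a Gaussian prior learns from linear Gaussian sources with arbitrarily correlated biases. Her payoff depends on $m$ linear combinations of the unknowns. We show that one fixed schedule of $96m$ observations per period does at least as well as every adaptive strategy with one observation per period, in every such decision problem and from the first period on. The factor does not depend on the number of sources, the number of biases, the prior or the horizon, and in some environments it cannot be less than $m$. The key step is a theorem about committees: in any finite panel of experts whose signals are jointly Gaussian with an $m$-dimensional state, at most $24m$ members together Blackwell-dominate each single member. When attention is divisible, a myopic rule achieves the factor $\pi^2m/4$. If the decision date is also known, the worst-case factor is exactly $m$.

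JEL codes: C44, D81, D83

Keywords: Information Acquisition, Blackwell Order, Robustness, Correlation, Experimental Design

## 1 Introduction

Information is often collected before anyone knows how it will be used. Consider a health agency that studies the effects of three treatments. It can draw on thousands of registries, surveys and laboratories, whose errors share many unknown components. A regulator will use the data to pick the best treatment, an insurer to price one of them, and a hospital to decide when to switch from one to another. Each user would have sampled different sources, and would have revised her plan as the results came in. How much more data must the agency collect so that none of them would rather have run her own study?

Liang, Mu and Syrgkanis (2018), henceforth LMS, identify Gaussian environments in which the answer is none, or almost none. In their model one sequence of signals is best for all decision problems, immediately in special cases and eventually in generic ones. They assume that no source is redundant and, crucially, that payoffs depend on a single number. As they point out, the second assumption excludes even a choice among three alternatives. Their argument uses the fact that normal signals about a scalar are completely ordered by informativeness, and normal signals about a vector are not.

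This paper removes both assumptions. The prior is Gaussian, and each of finitely many sources reports a linear combination of the states plus Gaussian noise. Payoffs depend on the actions taken and on an $m$-dimensional linear function $\omega$ of the states. Actions do not affect what can be learned. We call a fixed schedule of observations *dominant* if it does at least as well, in every intertemporal decision problem, as every adaptive strategy with one observation per period. Its *speed* is the number of observations it uses per period.

Robustness is no longer free. If $m\ge2$ and the sources identify $\omega$, no schedule of speed one is dominant, and in some environments speed $m$ is necessary (Proposition 1). One might expect the cost also to grow with the number of sources or biases, since each user may correct for the biases in a different way. Our main result is that it does not.

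(a) Every environment has a dominant schedule of speed $96m$ (Theorem 1).

(b) In any finite panel of experts whose signals are jointly Gaussian with $\omega$, a committee of at most $24m$ is at least as informative about $\omega$ as each single expert. Some panels require $2m-1$ members (Theorem 2). This is the result behind (a).

(c) If attention is divisible, an explicit myopic rule is dominant at speed $\pi^2m/4$. For a known decision date the factor $m$ suffices, which matches the lower bound (Theorem 3).

Thus knowing the decision problem, knowing its timing and adapting to the data are together worth a factor of order $m$ in the worst case. The constants $24$, $96$ and $\pi^2/4$ are not claimed to be best possible.

## 2 Related Literature

### 2.1 Dynamic Information Acquisition

Fudenberg, Strack and Strzalecki (2018) derive the optimal allocation of attention between two symmetric Gaussian alternatives. Liang, Mu and Syrgkanis (2022) solve a continuous-time problem with many correlated sources, under conditions on the prior. Liang and Mu (2020) allow redundant sources and show that myopic choice of indivisible signals can be arbitrarily inefficient. In all of these papers the payoff-relevant state is a scalar.

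With three or more alternatives, optimal strategies are hard to describe even for one given payoff function; see Ke and Villas-Boas (2019) and Komiyama (2022). We do not characterize these strategies. We construct one schedule that can imitate all of them.

### 2.2 The Value of Information

Hansen and Torgersen (1974) characterize the order of Blackwell (1951) on linear normal experiments. Greenshtein (1996) compares sequences of experiments, and LMS extend his comparison to adaptively chosen, correlated signals about a scalar. Lemma 1 below is the vector version of that idea.

In recent work, Wang (2026) compares sets of sources by their value in all decision problems. Kolchinsky (2026) studies the least informative experiment that dominates each of several Gaussian sources. That experiment can be designed freely, whereas our committee must be drawn from the given experts.

### 2.3 Statistics

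Without nuisance parameters, the equivalence theorem of Kiefer and Wolfowitz (1960) gives the factor $m$ for static, divisible designs. Kiefer (1961) treats a subset of the parameters when there is no prior. Theorem 3(a) is a Bayesian counterpart of these results.

For scalar experts with conditionally independent errors, committees of size $O(m)$ are known as *volumetric spanners* (Hazan and Karnin (2016); Bhaskara, Mahabadi and Vakilian (2023)). This is the closest antecedent of Theorem 2. Those arguments use the additivity of precision, which fails under correlation. One step of our proof, Lemma 3, applies the barrier method of Batson, Spielman and Srivastava (2012). Up to constants, that lemma also follows from Cohen, Nelson and Woodruff (2016).

Finally, Chamon and Ribeiro (2017), Bian et al. (2017) and Mussmann (2026) bound the performance of greedy Bayesian design. Their guarantees concern a given scalar criterion and depend on quantities such as the signal-to-noise ratio. Ours hold for all decision problems at once and depend only on $m$.

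## 3 Benchmark Case: Sources Without Persistent Biases

Suppose source $i$ reports $y_i'\omega$ plus independent standard normal noise, and attention is divisible. Giving $q_i$ units of attention to each source $i$ adds $\sum_iq_iy_iy_i'$ to the precision matrix of $\omega$. By the Kiefer–Wolfowitz theorem (Lemma 2), there are shares $\beta_j\ge0$ summing to one such that
$$
y_iy_i'\preceq m\sum_j\beta_jy_jy_j'\qquad\text{for every }i,
$$
where $\preceq$ is the positive semi-definite order. So $mt$ units of attention, divided according to $\beta$, yield at least the precision of any division of $t$ units.

This argument relies on precision being linear in attention. Now let a source report $\omega+b+\epsilon$, where $\omega$ is a scalar and $b$ is an independent, persistent standard normal bias. Then $q$ observations add only $q/(1+q)$ to the precision of $\omega$. A plan that obtains half the precision of another may therefore never catch up, however often it is repeated.

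One could treat the biases as payoff-relevant and apply the same theorem to the whole state vector. The factor would then be the total number of unknowns. The results below show that the biases need not be counted.

## 4 General Model

### 4.1 Setup

The state vector $\theta\in\mathbb R^d$ is Gaussian with a positive-definite covariance matrix. The payoff-relevant state is $\omega=L\theta\in\mathbb R^m$, where $L$ has rank $m$. There are $K$ sources. An observation of source $i$ is
$$
X_i=c_i'\theta+\epsilon_i,
$$
where the noise is standard normal and independent across observations. We place no restriction on $d$, $K$ or the vectors $c_i$.

In each period $t=1,2,\dots$, a decision-maker (DM) acquires information and then takes an action $a_t$. We consider two technologies.

- With *indivisible signals*, she observes one source.
- With *divisible attention*, she chooses $\beta$ in the unit simplex of $\mathbb R^K$ and observes $\sqrt{\beta_i}\,c_i'\theta+\epsilon_i$ for every $i$.

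A *strategy* makes these choices as possibly random functions of the history. Since the $c_i$ can be rescaled, periods can be arbitrarily short.

The payoff is any function $U(a_1,a_2,\dots;\omega)$ for which expectations are well defined. This covers discounting, random deadlines and endogenous stopping. Choosing the best of $m+1$ alternatives is a special case, with $\omega$ the vector of differences in their values.

### 4.2 Schedules and Dominance

A *division* $q\in\mathbb R_+^K$ records the cumulative attention given to each source, and its size is $|q|=\sum_iq_i$. With indivisible signals, all divisions are integer vectors. The posterior covariance matrix of $\omega$ depends only on the division. We denote it by $\Sigma(q)$; it is decreasing in $q$ in the order $\preceq$.

A *schedule* is a deterministic nondecreasing sequence of divisions $\hat q(1),\hat q(2),\dots$. It has *speed* $B$ if $|\hat q(t)|\le Bt$ for all $t$.

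**Definition 1.** A schedule is *dominant* if, for every strategy, a DM who holds the observations $\hat q(t)$ in each period $t$ can choose her actions so that $(\omega,a_1,a_2,\dots)$ has the same distribution as under that strategy. A division is *dominant at date $t$* if a DM who holds it can do the same for $(\omega,a_t)$.

A dominant schedule attains at least the optimal payoff in every decision problem. The schedule is the same for all problems; only the actions differ.

## 5 Invariance to the Decision Problem

Definition 1 ranges over all adaptive strategies. It reduces to a comparison of covariance matrices.

**Lemma 1.** *Under either technology, a schedule is dominant if and only if, for every $t$,*
$$
\Sigma(\hat q(t))\preceq\Sigma(q)\qquad\text{for all divisions }q\text{ with }|q|=t.\tag{1}
$$
*A division $\hat q(t)$ is dominant at date $t$ if and only if (1) holds for that $t$.*

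The scheduled DM generates artificial signals from her own data and feeds them to the strategy she wishes to imitate. These signals need not have the right joint distribution with the biases. They only need the right joint distribution with $\omega$, and (1) makes that possible.

The remaining difficulty is that the matrices $\Sigma(q)$ are numerous and, when $m\ge2$, generally incomparable. A single small division must lie below all of them.

## 6 Robust Schedules

### 6.1 Robustness Has a Cost

Say that the sources *identify* $\omega$ if each coordinate of $\omega$ is a linear combination of the variables $c_i'\theta$.

**Proposition 1.** *Under either technology:*

*(a) For every $m$ there is an environment in which every division that is dominant at date $t$ has size at least $mt$.*

*(b) If $m\ge2$ and the sources identify $\omega$, every dominant schedule has speed at least $\pi^2/8>1$.*

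The proof of (b) uses only late dates. So when $m\ge2$ and $\omega$ is identified, no sequence of signals is even eventually best for all decision problems.

### 6.2 Main Results

**Theorem 1 (Robust Schedules).** *Suppose signals are indivisible. In every environment:*

*(a) for every $t$, some division of size at most $24mt$ is dominant at date $t$;*

*(b) there is a dominant schedule of speed $96m$.*

By Proposition 1(a), the linear dependence on $m$ cannot be improved. To prove the theorem, we regard each possible bundle of $t$ observations as an expert. These experts are highly correlated, since they share both biases and observations. The next result applies regardless.

**Theorem 2 (Small Committees).** *Let $\omega\in\mathbb R^m$ and random vectors $Y_1,\dots,Y_n$, of any finite dimensions, be jointly Gaussian. There is a set $J\subseteq\{1,\dots,n\}$ with $|J|\le24m$ such that*
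$$
\operatorname{Var}\big(\omega\mid (Y_j)_{j\in J}\big)\preceq\operatorname{Var}(\omega\mid Y_i)\qquad\text{for every }i.
$$
*For every $m$, there is an example in which $J$ must have at least $2m-1$ members.*

For jointly Gaussian variables, this inequality says that the committee Blackwell-dominates expert $i$. When $m=1$, the best expert forms such a committee alone. When $m\ge2$, every expert may be the unique best one for estimating some linear combination $w'\omega$. The committee must then match each outsider on that outsider's specialty, with no approximation error.

The proof has two steps. We first pretend that each expert can be heard through added noise, at a level we choose. We also choose a target matrix that lies above every individual expert's variance reduction. These choices maximize the margin by which the noisy panel beats the target, less a charge for the total information absorbed about the experts' signals.

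At the optimum, the noisy panel has at most $6m$ effective degrees of freedom, however many experts it involves. In the second step, we replace it by at most $24m$ experts heard without noise. The loss from this replacement is covered by the margin.

## 7 Divisible Attention and Myopic Choice

Theorem 1 is an existence result, and we do not claim that its schedule can be computed efficiently. With divisible attention, a simple rule is available and the constants are much smaller.

Let $r_i(q)\in\mathbb R^m$ be the posterior covariance between $\omega$ and $c_i'\theta$ at division $q$. Attention to source $i$ lowers $\Sigma(q)$ at the rate $r_ir_i'$. Define
$$
\mathcal B(q)=\Big\{\beta\text{ in the simplex}:\ r_i(q)r_i(q)'\preceq m\sum_j\beta_j\,r_j(q)r_j(q)'\ \text{ for all }i\Big\}.
$$
This set is nonempty by Lemma 2. It contains every $\beta$ that maximizes the determinant of the current rate of variance reduction, computed on the span of the $r_i$.

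**Definition 2.** A *myopic path* is an absolutely continuous path of divisions $p(u)$, $u\ge0$, with $p(0)=0$ and $\dot p(u)\in\mathcal B(p(u))$ for almost every $u$.

For $m=1$ this is the usual rule of attending to the sources with the highest marginal value. For any $m$, it uses only the current covariances.

**Theorem 3 (Divisible Attention).** *Suppose attention is divisible. In every environment:*

*(a) for every $t$, some division of size $mt$ is dominant at date $t$;*

*(b) myopic paths exist, and for every myopic path $p$ the schedule $\hat q(t)=p(\pi^2mt/4)$ is dominant.*

Part (a) matches Proposition 1(a) exactly. Part (b) says that a rule which keeps up with every source at each instant also keeps up with every long-run plan, once it runs $\pi^2/4$ times as fast.

Rounding each coordinate up preserves (1), which gives an explicit schedule for the first technology.

**Corollary 1.** *With indivisible signals, the schedule $\lceil p(\pi^2mt/4)\rceil$ is dominant for every myopic path $p$. It uses at most $\pi^2mt/4+K$ observations by date $t$.*

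The additive term $K$ is large when sources are abundant. Theorem 1 removes it.

## 8 Discussion of Results

*Multiple decision-makers.* Return to the agency of the Introduction. If its users care about $m$ quantities in total, it can serve all of them with one public data set that grows $96m$ times as fast as a private study. Each user, facing her own decision problem, weakly prefers this data set to her best private study. The agency need not know how many users there are, what they want or when they will act.

*Linear prediction.* The proof of Theorem 2 uses only inner products. It therefore has a distribution-free consequence. Given finitely many square-integrable regressors and $m$ square-integrable outcomes, there is one set of at most $24mt$ regressors that linearly predicts every linear combination of the outcomes at least as well as the best $t$ regressors for that combination.

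*The role of normality.* The Blackwell conclusion does not extend to arbitrary signals. Let $\omega$ be standard normal, and let $n$ experts report whether $\omega$ exceeds each of $n$ distinct thresholds. No expert's report can be recovered with certainty from the others. A dominant committee must then contain all $n$ experts, although $m=1$.

## 9 Conclusion

In linear Gaussian environments, the collection of information can be separated from its use at a cost proportional to the number of payoff-relevant dimensions. No condition on correlation or redundancy is needed.

Two constants remain open. We do not know whether $2m-1$ members always suffice in Theorem 2. With divisible attention and an unknown date, the worst-case speed lies between $m$ and $\pi^2m/4$, and we do not know its exact value.

## Appendix A Preliminary Results

### A.1 Notation and Two Identities

We center all Gaussian variables and view them as elements of a finite-dimensional Hilbert space $\mathcal H$, with covariance as the inner product. Define $\Omega:\mathbb R^m\to\mathcal H$ by $\Omega w=w'\omega$. Its adjoint is $\Omega^*h=\operatorname{Cov}(\omega,h)$.

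Given $h_1,\dots,h_n\in\mathcal H$ and weights $x\in\mathbb R^n_+$, let
$$
A=\sum_ix_ih_ih_i^*,\qquad R=(I+A)^{-1},\qquad \Gamma(x)=\Omega^*(I-R)\Omega,
$$
$$
r_i=\Omega^*Rh_i,\qquad v_i=\langle h_i,Rh_i\rangle .
$$
If each $h_i$ is observed with independent normal noise of precision $x_i$, then $R$ is the posterior covariance operator and $\Gamma(x)$ is the reduction in the covariance matrix of $\omega$. In particular, for $h_i=c_i'\theta$ we have $\Sigma(q)=\Sigma(0)-\Gamma(q)$, and $r_i$ is as in Section 7.

Differentiating with respect to $x_i$ gives
$$
\partial_iR=-Rh_ih_i^*R,\qquad \partial_i\Gamma=r_ir_i',\qquad \partial_i\log\det(I+A)=v_i.\tag{2}
$$
For $f=\Omega w$ and any $z\in\mathcal H$, completing the square gives
$$
\|f-z\|^2+\sum_ix_i\langle h_i,z\rangle^2=w'\Gamma(x)w+\big\langle z-Rf,\,(I+A)(z-Rf)\big\rangle.\tag{3}
$$
Thus $w'\Gamma(x)w$ is the minimum of the left side over $z$, attained at $z=Rf$.

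We also use the fact that, for $S\succ0$, the inequality $yy'\preceq S$ is equivalent to $y'S^{-1}y\le1$.

### A.2 The Kiefer–Wolfowitz Lemma

**Lemma 2.** *For any $y_1,\dots,y_K\in\mathbb R^m$, there is $\beta$ in the simplex such that $y_iy_i'\preceq m\sum_j\beta_jy_jy_j'$ for all $i$.*

*Proof.* Work on the span of the $y_i$, which we may assume has dimension $m'\ge1$. Choose $\beta$ to maximize $\log\det M$, where $M=\sum_j\beta_jy_jy_j'$. The derivative toward the $i$-th vertex of the simplex is $y_i'M^{-1}y_i-m'$, and it must be nonpositive. Hence $y_iy_i'\preceq m'M\preceq mM$. ∎

### A.3 A Selection Lemma

**Lemma 3.** *Let $a_1,\dots,a_n$ be vectors in a Euclidean space with $\sum_i\|a_i\|^2\le k/2$, where $k$ is a positive integer. There is a set $J$ with $|J|\le k$ such that*
$$
\sum_{i=1}^n\langle a_i,\zeta\rangle^2\le\|\zeta\|^2\qquad\text{whenever }\langle a_j,\zeta\rangle=0\text{ for all }j\in J.
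$$

*Proof.* We add one index at a time. Given the current set $J$, let $E$ be the orthogonal complement of $\{a_j:j\in J\}$. Let $b_i$ be the projection of $a_i$ onto $E$, and let $M=\sum_ib_ib_i'$, viewed as an operator on $E$. We maintain, after $s$ steps and with $\ell=s/k$,
$$
\ell M\prec I\qquad\text{and}\qquad \Phi:=\operatorname{tr}\big[M(I-\ell M)^{-1}\big]\le k/2.\tag{4}
$$
This holds at $s=0$. If $M=0$ at some step, or if $s=k$, the conclusion follows.

Otherwise, let $\lambda_\alpha$ be the eigenvalues of $M$, and put $\phi_\alpha=\lambda_\alpha/(1-\ell\lambda_\alpha)\in[0,k/2]$. Let $\tilde\ell=\ell+1/k$. Since
$$
1-\tilde\ell\lambda_\alpha=(1-\ell\lambda_\alpha)(1-\phi_\alpha/k)>0,
$$
the operator $Y=(I-\tilde\ell M)^{-1}$ is positive definite. The eigenvalues of $MY$ are $\tilde\phi_\alpha=\phi_\alpha/(1-\phi_\alpha/k)$, which lie in $[\phi_\alpha,2\phi_\alpha]$. Therefore $\tilde\Phi:=\operatorname{tr}(MY)$ satisfies
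$$
\tilde\Phi\le k,\qquad \tilde\Phi-\Phi=\frac1k\sum_\alpha\phi_\alpha\tilde\phi_\alpha\le\frac1k\sum_\alpha\tilde\phi_\alpha^2.\tag{5}
$$

Adding an index $i$ with $b_i\ne0$ replaces $M$ by its compression to $E\cap b_i^\perp$. The compression of $I-\tilde\ell M$ is positive definite. Its inverse, extended by zero, is $Y-Yb_ib_i'Y/(b_i'Yb_i)$. So the new potential is
$$
\tilde\Phi-\frac{b_i'YMYb_i}{b_i'Yb_i}.
$$
Summed over $i$, the numerators equal $\sum_\alpha\tilde\phi_\alpha^2$ and the denominators equal $\tilde\Phi\le k$. Hence for some $i$ with $b_i\neq0$ the ratio is at least $\frac1k\sum_\alpha\tilde\phi_\alpha^2$. By (5), adding this index preserves (4). ∎

## Appendix B Proof of Lemma 1 (Reduction)

For necessity, fix $t$, a division $q$ of size $t$ and $w\in\mathbb R^m$. Consider the strategy that acquires $q$ and reports the posterior mean of $w'\omega$ at date $t$. Its mean squared error is $w'\Sigma(q)w$. No action based on $\hat q(t)$ has mean squared error below $w'\Sigma(\hat q(t))w$. So dominance implies (1).

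For sufficiency, fix a strategy. Let $\nu_t$ be the scheduled DM's posterior mean of $\omega$ at date $t$, and let $\hat\Sigma=\Sigma(\hat q(t))$. We construct a simulated history by induction, using only her data to date and independent randomization. The induction hypothesis is that $\omega$ and the simulated history have the same joint distribution as $\omega$ and the true history under the strategy.

Suppose this holds through period $t-1$. Draw the period-$t$ choice of source or attention as the strategy prescribes. Let $H$ be the simulated history including this choice, and let $q$ be the resulting division, so that $|q|=t$.

Under the strategy, conditional on $H$, the state $\omega$ and the period-$t$ signal are jointly Gaussian. Write $\mathcal N(\mu,\Sigma)$ for the conditional law of $\omega$. The signal is an invertible affine function, determined by $H$, of a standard normal vector $\xi$. With $G=\operatorname{Cov}(\omega,\xi\mid H)$, Gaussian updating and (1) give
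$$
GG'=\Sigma-\Sigma(q)\preceq\Sigma-\hat\Sigma=:D .
$$
Writing $D^+$ for the pseudoinverse, it follows that $DD^+G=G$ and $G'D^+G\preceq I$.

In the simulation, $\omega-\nu_t\sim\mathcal N(0,\hat\Sigma)$ is independent of the scheduled DM's data and randomization, and hence of $(\nu_t,H)$. By the induction hypothesis, $\omega\sim\mathcal N(\mu,\Sigma)$ given $H$. Dividing characteristic functions shows that $\nu_t\sim\mathcal N(\mu,D)$ given $H$.

With a fresh standard normal vector $Z$, set
$$
\tilde\xi=G'D^+(\nu_t-\mu)+(I-G'D^+G)^{1/2}Z .
$$
Given $H$, the pair $(\omega,\tilde\xi)$ is jointly Gaussian, $\tilde\xi$ is standard normal, and $\operatorname{Cov}(\omega,\tilde\xi\mid H)=DD^+G=G$. So $(\omega,\tilde\xi)$ has the conditional law of $(\omega,\xi)$. The scheduled DM records the corresponding signal and takes the action that the strategy prescribes. This completes the induction. All finite-dimensional distributions agree, so the laws of $(\omega,a_1,a_2,\dots)$ agree.

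For a single date $t$, run the construction for $t$ periods with $\hat q(t)$ available from the start. Condition (1) at earlier dates follows from the monotonicity of $\Sigma$. ∎

## Appendix C Proof of Proposition 1 (Lower Bounds)

(a) Let $\omega=\theta\sim\mathcal N(0,I_m)$, and let source $i$ report $\omega_i+\epsilon_i$. Apply (1) to the division that puts all $t$ units on source $i$. The $i$-th diagonal entry gives $\hat q_i(t)\ge t$. Sum over $i$.

(b) Condition (1) passes to the first two coordinates of $\omega$, so we may assume $m=2$. Let $\hat q$ be dominant with speed $B$, and write $h_i=c_i'\theta$.

The scheduled DM's posterior mean is $\sum_i\gamma_i^t\bar X_i$. Here $\bar X_i$ is $h_i$ plus independent noise of variance $1/\hat q_i(t)$, and $\gamma_i^t\in\mathbb R^2$, with $\gamma_i^t=0$ for unobserved sources. Therefore
$$
\Sigma(\hat q(t))=\operatorname{Var}\Big(\omega-\sum_i\gamma_i^th_i\Big)+\sum_{i:\hat q_i(t)>0}\frac{\gamma_i^t(\gamma_i^t)'}{\hat q_i(t)} .
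$$
Since $\omega$ is identified, comparison with a nearly uniform division shows that this matrix is $O(1/t)$. In particular, $\|\gamma_i^t\|^2=O(\hat q_i(t)/t)$.

Pass to a subsequence along which $\hat q(t)/t\to\lambda$ and $\gamma_i^t\to\gamma_i$. Then $|\lambda|\le B$, $\omega=\sum_i\gamma_ih_i$, and $\gamma_i=0$ whenever $\lambda_i=0$. The matrix $V=\sum_{\lambda_i>0}\gamma_i\gamma_i'/\lambda_i$ is positive definite, because the $\gamma_i$ span $\mathbb R^2$. Along the subsequence, $w'Vw\le\liminf t\,w'\Sigma(\hat q(t))w$.

Now fix $w\ne0$ and divide $t$ units in proportion to $|w'\gamma_i|$, rounding if necessary. The estimator $\sum_i(w'\gamma_i)\bar X_i$ of $w'\omega$ then has mean squared error $(1+o(1))(\sum_i|w'\gamma_i|)^2/t$. By (1),
$$
\sqrt{w'Vw}\le\sum_i|w'\gamma_i| .
$$
Change coordinates so that $V=I$, and average over $w$ on the unit circle. By Cauchy–Schwarz,
$$
1\le\frac2\pi\sum_i\|\gamma_i\|\le\frac2\pi\sqrt{|\lambda|\operatorname{tr}V}\le\frac2\pi\sqrt{2B}.
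$$
Thus $B\ge\pi^2/8$. ∎

## Appendix D Proof of Theorem 2 (Small Committees)

We first treat scalar experts $h_1,\dots,h_n\in\mathcal H$, normalized so that $\|h_i\|=1$. Let $g_i=\Omega^*h_i$. Expert $i$ alone reduces the covariance matrix of $\omega$ by $g_ig_i'$. A committee $J$ reduces it by $\Omega^*P_J\Omega$, where $P_J$ is the orthogonal projection onto the span of $\{h_j:j\in J\}$. We seek $J$ with $|J|\le24m$ and
$$
\Omega^*P_J\Omega\succeq g_ig_i'\qquad\text{for all }i.\tag{6}
$$

In addition to the notation of Appendix A.1, define
$$
N=\sum_ix_ir_ir_i'=\Omega^*RAR\,\Omega=\Omega^*R(I-R)\Omega .
$$

### D.1 Comparing One Expert with a Noisy Panel

**Lemma 4.** *For every $x\in\mathbb R^n_+$ and every $i$,*
$$
g_ig_i'\preceq\Gamma-\frac12N+\frac{2}{v_i}\,r_ir_i' .
$$

*Proof.* Fix $w$, and let $f=\Omega w$ and $Q=I-R/2$. Since $0\prec R\preceq I$, we have $Q\succ0$ and $v_i>0$. Moreover $\langle h_i,Qh_i\rangle+v_i/2=1$. Write
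$$
w'g_i=\big\langle Q^{-1/2}(I-R)f,\ Q^{1/2}h_i\big\rangle+\frac{w'r_i}{\sqrt{v_i/2}}\cdot\sqrt{v_i/2}.
$$
By Cauchy–Schwarz,
$$
(w'g_i)^2\le\big\langle f,(I-R)^2Q^{-1}f\big\rangle+\frac2{v_i}(w'r_i)^2 .
$$
All these operators commute, and $I-R\preceq Q^2$. Hence
$$
(I-R)^2Q^{-1}\preceq(I-R)Q=(I-R)-\tfrac12R(I-R),
$$
which gives the claim. ∎

### D.2 Choosing the Noise Levels

Let $\mathcal T$ be the closed convex set of symmetric matrices $T$ with $T\succeq g_ig_i'$ for all $i$. Fix $\delta>0$. Maximize
$$
\log\det S-\log\det(I+A),\qquad\text{where } S=\Gamma(x)+\delta I-T,\tag{7}
$$
over $x\in\mathbb R^n_+$ and $T\in\mathcal T$ such that $S\succ0$.

The problem is feasible. Indeed, $T=\Omega^*P_{\{1,\dots,n\}}\Omega$ belongs to $\mathcal T$, and $\Gamma(x)$ converges to this matrix as all weights tend to infinity.

The maximum is attained. The matrices $T$ and $S$ lie between $0$ and $\Omega^*\Omega+\delta I$, and $\det(I+A)\ge1+\sum_ix_i$. So the objective tends to $-\infty$ if $x$ becomes unbounded or $S$ approaches a singular matrix.

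Fix a maximizer. By (2), the first-order condition for $x_i$ is
$$
r_i'S^{-1}r_i\le v_i,\qquad\text{with equality if }x_i>0.\tag{8}
$$
Multiplying by $x_i$ and summing gives
$$
\tau:=\sum_ix_iv_i=\operatorname{tr}(S^{-1}N).
$$
The number $\tau=\operatorname{tr}(AR)$ is the effective number of degrees of freedom of the noisy panel.

By (8), $r_ir_i'\preceq v_iS$ for every $i$. Lemma 4 therefore shows that
$$
\tilde T:=\Gamma-\tfrac12N+2S\in\mathcal T .
$$
A small move from $T$ toward $\tilde T$ is feasible, so it cannot raise (7). Hence $\operatorname{tr}[S^{-1}(\tilde T-T)]\ge0$. Since $\tilde T-T=3S-\delta I-N/2$, we obtain
$$
\tau\le6m.\tag{9}
$$

### D.3 Selecting the Committee

In $\mathbb R^m\oplus\mathcal H$, define
$$
a_i=\sqrt{x_i}\,\big(S^{-1/2}r_i,\ R^{1/2}h_i\big).
$$
By (8) and (9), $\sum_i\|a_i\|^2=2\tau\le12m$. Let $J$ be the set given by Lemma 3 with $k=24m$.

Fix $w$, and put
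$$
f=\Omega w,\qquad z=f-P_Jf,\qquad e=z-Rf,\qquad \zeta=\big(S^{1/2}w,\ R^{-1/2}e\big).
$$
Since $r_i'w=\langle h_i,Rf\rangle$, we have $\langle a_i,\zeta\rangle=\sqrt{x_i}\,\langle h_i,z\rangle$. This vanishes for $i\in J$. So Lemma 3 gives
$$
\sum_ix_i\langle h_i,z\rangle^2\le w'Sw+\langle e,(I+A)e\rangle .
$$
Subtracting this inequality from the identity (3) yields
$$
\|P_Jf\|^2=\|f-z\|^2\ge w'(\Gamma-S)w=w'(T-\delta I)w .
$$
Thus $\Omega^*P_J\Omega\succeq g_ig_i'-\delta I$ for all $i$. There are finitely many sets $J$, so one of them works along a sequence $\delta\to0$. That set satisfies (6).

### D.4 Vector Signals and the Lower Bound

Let $\mathcal V_i\subseteq\mathcal H$ be the span of the centered coordinates of $Y_i$. If all these spaces are zero, there is nothing to prove. Otherwise, choose a sequence of unit vectors, each lying in some $\mathcal V_i$, that contains a dense subset of the unit sphere of every nonzero $\mathcal V_i$.

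Apply the scalar result to the first $l$ terms of the sequence. Replace each selected vector by an expert whose space contains it. This gives a committee of at most $24m$ experts. Some committee $J$ occurs for infinitely many $l$.

Let $P$ be the projection onto $\sum_{j\in J}\mathcal V_j$. Then $\|P\Omega w\|^2\ge\langle\Omega w,h\rangle^2$ for every $w$ and every $h$ in the sequence. By density, this holds for every unit vector $h\in\mathcal V_i$. The supremum of the right side over such $h$ is the reduction in the variance of $w'\omega$ from observing $Y_i$. This proves the upper bound.

For the lower bound, let $n=2m-1$. Choose unit vectors $y_1,\dots,y_n\in\mathbb R^m$ with $\sum_jy_jy_j'=(n/m)I$. For example, give $y_j$ the coordinates $\sqrt{2/m}\cos(2\pi jl/n)$ and $\sqrt{2/m}\sin(2\pi jl/n)$ for $1\le l\le\lfloor m/2\rfloor$, and add the coordinate $1/\sqrt m$ if $m$ is odd.

Let $\omega\sim\mathcal N(0,I)$ and $Y_j=y_j'\omega+\epsilon_j$, with independent standard normal errors. A committee that omits $i$ adds at most $(n/m)I-y_iy_i'$ to the precision matrix. In the direction $y_i$ this equals $1-1/m$, whereas expert $i$ alone adds $1$. So no expert can be omitted. ∎

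## Appendix E Proof of Theorem 1 (Robust Schedules)

(a) Draw $t$ observations of every source. For each integer division $q$ of size $t$, let $Y_q$ consist of the first $q_i$ observations of each source $i$. These finitely many vectors are jointly Gaussian with $\omega$.

Take the committee given by Theorem 2, and let $\hat q$ be the coordinatewise maximum of its members' divisions. The committee holds exactly the observations $\hat q$, and $|\hat q|\le24mt$. So (1) holds at date $t$, and Lemma 1 applies.

(b) We use the standard doubling device. For $k\ge0$, let $q^k$ be the division from part (a) for date $2^{k+1}$. For $2^k\le t<2^{k+1}$, set $\hat q(t)=q^0+\dots+q^k$. This sequence is nondecreasing, and
$$
|\hat q(t)|\le24m\,(2+4+\dots+2^{k+1})<96m\cdot2^k\le96mt .
$$
Every division of size $t$ lies below one of size $2^{k+1}$. By the monotonicity of $\Sigma$, condition (1) holds at every date. Lemma 1 completes the proof. ∎

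## Appendix F Proof of Theorem 3 (Divisible Attention)

Use the notation of Appendix A.1 with $h_i=c_i'\theta$. The correspondence $\mathcal B$ has nonempty, compact, convex values. Its graph is closed because each $r_i(q)$ is continuous. By Lemma 1, it suffices in each part to show that $\Gamma(q)\preceq\Gamma(\hat q(t))$ whenever $|q|=t$.

(a) By Kakutani's theorem, there is $\beta$ in the simplex with $\beta\in\mathcal B(mt\beta)$. Let $\hat q=mt\beta$, and evaluate $R$ and the $r_i$ at $\hat q$. Fix $w$, and let $f=\Omega w$ and $z=Rf$. Then $\langle h_i,z\rangle=r_i'w$. For $|q|=t$, the definition of $\mathcal B$ gives
$$
\sum_iq_i\langle h_i,z\rangle^2\le mt\sum_j\beta_j\langle h_j,z\rangle^2=\sum_j\hat q_j\langle h_j,z\rangle^2 .
$$
Add $\|f-z\|^2$ to both sides. By (3), the left side becomes at least $w'\Gamma(q)w$, and the right side becomes exactly $w'\Gamma(\hat q)w$.

(b) A differential inclusion whose right side is bounded and upper semicontinuous, with nonempty compact convex values, has a solution for all times (Aubin and Cellina (1984), Chapter 2). Extend $\mathcal B$ to $\mathbb R^K$ by taking positive parts. A solution starting at zero stays nonnegative, so myopic paths exist.

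Fix a myopic path $p$, a date $t$ and a vector $w$. Let $T=\pi^2mt/4$ and $f=\Omega w$. Write $R(u)$ for the posterior covariance operator at $p(u)$, and define
$$
\rho(u)=R(u)f,\qquad \alpha(u)=\Big(\sum_j\dot p_j(u)\,\langle h_j,\rho(u)\rangle^2\Big)^{1/2}.
$$
By (2) and Definition 2, respectively,
$$
\int_0^T\alpha^2\,du=w'\Gamma(p(T))w,\qquad |\langle h_i,\rho(u)\rangle|\le\sqrt m\,\alpha(u)\ \text{ for all } i\text{ and almost all }u.\tag{10}
$$

We bound $w'\Gamma(q)w$ by inserting an average of $\rho$ into (3). Let $\varphi(u)=\pi u/(2T)$ and
$$
z=\frac{\pi}{2T}\int_0^T\sin\varphi(u)\,\rho(u)\,du=f+\int_0^T\cos\varphi(u)\,\dot\rho(u)\,du .
$$
The second equality is integration by parts, using $\rho(0)=f$.

First consider $\|f-z\|$. For a unit vector $e\in\mathcal H$, let
$$
b(u)=\Big(\sum_j\dot p_j(u)\,\langle h_j,R(u)e\rangle^2\Big)^{1/2}.
$$
By (2), $b^2=-\frac{d}{du}\langle e,R(u)e\rangle$, so $\int_0^Tb^2\,du\le1$. Also by (2), and by Cauchy–Schwarz,
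$$
|\langle e,\dot\rho\rangle|=\Big|\sum_j\dot p_j\,\langle h_j,Re\rangle\langle h_j,\rho\rangle\Big|\le b\,\alpha .
$$
Applying Cauchy–Schwarz to the integral and maximizing over $e$ gives
$$
\|f-z\|^2\le\int_0^T\alpha^2\cos^2\varphi\,du.\tag{11}
$$

Next, by (10) and Cauchy–Schwarz, every source $i$ satisfies
$$
\langle h_i,z\rangle^2\le\frac{\pi^2m}{4T^2}\Big(\int_0^T\alpha\sin\varphi\,du\Big)^2\le\frac{\pi^2m}{4T}\int_0^T\alpha^2\sin^2\varphi\,du=\frac1t\int_0^T\alpha^2\sin^2\varphi\,du.\tag{12}
$$

For any division $q$ of size $t$, combining (3) with (10)–(12) yields
$$
w'\Gamma(q)w\le\|f-z\|^2+\sum_iq_i\langle h_i,z\rangle^2\le\int_0^T\alpha^2\,du=w'\Gamma(p(T))w .
$$
Since $w$ was arbitrary, (1) holds for $\hat q(t)=p(\pi^2mt/4)$. ∎
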